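# DATA-DRIVEN BLOCK LENGTHS SEPARATE THE NONOVERLAPPING AND STATIONARY BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

When the block parameter is fixed in advance, the stationary and nonoverlapping block bootstraps estimate the variance of a sample mean equally well, with optimal mean squared error of order $n^{-2/3}$ [Nordman, *Ann. Statist.* **37** (2009) 359–370]. We show that their rates differ once this parameter may depend on the data. For geometrically $\beta$-mixing series with all moments and nondegenerate long-run variance, an explicit selector gives the nonoverlapping bootstrap a mean squared error of at most $n^{-1+o(1)}$. Under an additional positive dependence condition, the best rate that any selector can give the stationary bootstrap is $n^{-19/24+o(1)}$. Under the same conditions, and with blocks no longer than $\sqrt n$, we also find the smallest attainable error for the covariance matrix of a mean in dimension $d\ge2$. Its exponent is $-1/3-2/\{3d(d+1)\}$ for nonoverlapping blocks, but $-1/3$ for the moving, circular and stationary bootstraps. This reverses the usual preference for overlapping blocks.

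**1. Introduction.** The four classical block bootstraps are the nonoverlapping (NBB) of Carlstein [4], the moving (MBB) of Künsch [12] and Liu and Singh [14], and the circular (CBB) and stationary (SB) of Politis and Romano [18, 19]. Their comparison is due to Lahiri [13], with a correction by Nordman [15]. Let $\hat\sigma^2_\ell$ estimate $\sigma_n^2=n\operatorname{Var}(\bar X_n)$ using blocks of (expected) length $\ell$, and let $\sigma^2=\lim\sigma_n^2$. All four methods have the same leading bias, of order $1/\ell$, and

$$\operatorname{Var}(\hat\sigma_\ell^2)\sim C\sigma^4\frac{\ell}{n},\qquad C_{MBB}=C_{CBB}=\frac43,\qquad C_{NBB}=C_{SB}=2. \tag{1}$$

So all have optimal mean squared error (MSE) of order $n^{-2/3}$, and the NBB and SB tie for last place.

This comparison treats $\ell$ as nonrandom, whereas in practice it is computed from the data. The standard selectors, such as those of Hall, Horowitz and Jing [10] and Politis and White [21], aim at the best nonrandom $\ell$; see Nordman and Lahiri [16]. We ask what each bootstrap can achieve when *every* selector is allowed.

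The answer cannot be read from (1). For real-valued series satisfying the mixing, moment and positive dependence conditions of Section 2.2, we prove that

$$MSE(\hat\sigma^2_{\hat\ell,NBB})\le n^{-1+o(1)},\qquad MSE(\hat\sigma^2_{\hat\ell,SB})=n^{-19/24+o(1)} \tag{2}$$

for an explicit selector $\hat\ell$. No selector improves the second rate, even one that knows $\sigma_n^2$. For vector-valued series and blocks no longer than $\sqrt n$, the NBB is better than all three overlapping methods by a power of $n$.

The reason is that the two constants 2 in (1) have different origins. For the NBB, $2=4/3+2/3$. The first part is shared with the MBB, while the second is drawn afresh, almost independently, at each *prime* block length. Hence a short range of block lengths supplies many different estimates, and one of them is very accurate. The SB estimator instead varies smoothly with $\log\ell$. Its error behaves like a Gaussian power series, and its best rate is governed by the probability that this series has no real zero. Dembo, Poonen, Shao and Zeitouni [6] related that probability to random polynomials. Its exponent was found by Poplavskyi and Schehr [22] and by FitzGerald, Tribe and Zaboronski [8].

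Section 2 states the results. These include the rate for every block length distribution with exponential tails, and show that within this family any randomness in the lengths costs a power of $n$. Section 3 gives general facts on quadratic forms, and Sections 4 and 5 contain the main proofs.

Earlier improvements on $n^{-2/3}$ change the resampling scheme. The tapered block bootstrap [17] attains $n^{-4/5}$, and the matched block bootstrap [5] reduces bias for Markov-type series. Flat-top lag windows [20] attain nearly $n^{-1}$ without resampling, and we use one as a pilot. Choosing a smoothing parameter so that errors cancel has a precedent in zero-bias density estimation [24].

## 2. Best attainable errors.

2.1. *Block bootstrap estimators.* Let $X_1,\dots,X_n$ come from a strictly stationary process in $\mathbb R^d$, and put $\Sigma_n=n\operatorname{Var}(\bar X_n)$. When $d=1$ we write $\sigma^2$ in place of $\Sigma$. Matrices carry the Frobenius norm.

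Extend the data periodically and let $S(i,k)=X_i+\dots+X_{i+k-1}$. For an integer $1\le\ell\le n$, the estimator $\hat\Sigma_\ell$ is the covariance matrix of $\ell^{-1/2}S(I,\ell)$ given the data, where $I$ is uniform on

- $\{1+j\ell:0\le j<\lfloor n/\ell\rfloor\}$ for the NBB;
- $\{1,\dots,n-\ell+1\}$ for the MBB;
- $\{1,\dots,n\}$ for the CBB.

For random lengths, let $\xi>0$ satisfy $\mathrm E\xi=1$ and $\mathrm Ee^{c\xi}<\infty$ for some $c>0$. For real $\ell>0$, cut $\{1,\dots,n\}$ into blocks at the points of a stationary renewal process whose gaps are distributed as $\ell\xi$. Fill each block with an independent, uniformly located stretch of the periodic data. We call this the renewal block bootstrap RBB($\xi$), and set $\hat\Sigma_\ell=n\operatorname{Var}_*(\bar X_n^*)$.

Two positions at distance $k$ share a block with probability $w(k/\ell)$, where
$$w(x)=\mathrm E(\xi-|x|)_+ .$$
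Put $\bar w_k=(1-k/n)w(k/\ell)$, and let $\pi_k$ be the expected fraction of positions lying in blocks of length $k$. Conditioning on the cuts gives

$$\hat\Sigma_\ell=\frac1n\sum_{s,t=1}^n(\bar w_{|s-t|}+\bar w_{n-|s-t|})(X_s-\bar X_n)(X_t-\bar X_n)'=\sum_{k=1}^n\pi_k\hat\Sigma_{k,CBB}. \tag{3}$$

Exponential $\xi$ gives exactly the SB, with continuation probability $e^{-1/\ell}$ and expected block length between $\ell$ and $\ell+1$. The choice $\xi\equiv1$ gives circular blocks of constant length, up to rounding and the two end blocks.

Fix $\gamma\in(1/3,1]$. If $\gamma<1$, the admissible set $\mathcal L_n$ consists of the block lengths $\ell\le n^\gamma$. If $\gamma=1$, all block lengths are admissible. No selector can have an error smaller than
$$\mathcal E_n=\inf_{\ell\in\mathcal L_n}|\hat\Sigma_\ell-\Sigma_n|.$$

Let $g=\lceil\log^2n\rceil$, and let $\tilde\Sigma$ be the sum of the sample autocovariance matrices over lags $|k|\le g$. Our selector $\hat\ell$ is any measurable choice that minimizes $|\hat\Sigma_\ell-\tilde\Sigma|$ over $\mathcal L_n$ to within $1/n$. Then

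$$\mathcal E_n\le|\hat\Sigma_{\hat\ell}-\Sigma_n|\le\mathcal E_n+2|\tilde\Sigma-\Sigma_n|+1/n. \tag{4}$$

2.2. *Rates of convergence.* Let $R(k)=\operatorname{Cov}(X_0,X_k)$ and $\Sigma=\sum_{k\in\mathbb Z}R(k)$. We use two assumptions.

A.1: $X_0$ has moments of all orders, the $\beta$-mixing coefficients decay geometrically, and $\Sigma$ is positive definite.

A.2: For some $u\in\mathbb R^d$, $u'(\Sigma-\Sigma_k)u\ge1/k$ for all $k\ge1$.

Assumption A.2 is needed only for lower bounds. It excludes short blocks that happen to be unbiased. Since $k(\Sigma-\Sigma_k)=\sum_j\min(k,|j|)R(j)$, it holds if some linear combination of the series has nonnegative autocovariances and is not white noise. Define
$$\nu_d=\min\Big\{\frac12,\ \frac13+\frac{2}{3d(d+1)}\Big\}.$$

THEOREM 1. *Assume* A.1 *and* $1/3<\gamma\le1$. *For the NBB and every* $p<\infty$:

(i) $\|\hat\Sigma_{\hat\ell}-\Sigma_n\|_p\le n^{-\nu_d+o(1)}$.

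(ii) *If $d=1$ and $\gamma\le1/2$, and $n^*=\hat\ell\lfloor n/\hat\ell\rfloor$ is the resample size, then*
$$\Big\|\sup_x\big|P_*\{\sqrt{n^*}(\bar X^*-\mathrm E_*\bar X^*)\le x\}-P\{\sqrt n(\bar X_n-\mathrm EX_0)\le x\}\big|\Big\|_p\le n^{-1/2+o(1)}.$$

For $d=1$ these are, up to the factor $n^{o(1)}$, the rates of Efron's bootstrap for independent data. For $d\ge2$, the next result shows that $\nu_d$ is sharp when $\gamma\le1/2$, and that the overlapping methods gain no power of $n$ from block selection.

THEOREM 2. *Assume* A.1–A.2 *and* $d\ge2$. *Then $\log\mathcal E_n/\log n$ converges in probability to:*

(i) $-\nu_d$ *for the NBB, if* $1/3<\gamma\le1/2$;

(ii) $-1/3$ *for the MBB, the CBB and every RBB($\xi$), including the SB, if* $1/3<\gamma<1$.

For $d=1$, let $Y=Y_\xi$ be the continuous, centered, stationary Gaussian process
$$Y(t)=2e^{-t/2}\int_0^\infty w(xe^{-t})\,dW(x),$$
where $W$ is a Brownian motion. Its persistence exponent is
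$$\theta(\xi)=-\lim_{T\to\infty}T^{-1}\log P\Big(\max_{[0,T]}Y\le0\Big).$$
Lemma 5 shows that this limit exists and lies in $(0,\infty)$.

THEOREM 3. *Assume* A.1–A.2, $d=1$ *and* $1/3<\gamma\le1$. *For RBB($\xi$), with $\theta=\theta(\xi)$,*
$$P(\mathcal E_n>0)=n^{-\theta(\gamma-1/3)+o(1)},\qquad MSE(\hat\sigma^2_{\hat\ell})\sim\mathrm E\,\mathcal E_n^2=n^{-2/3-\theta(\gamma-1/3)+o(1)}.$$

THEOREM 4. *We have $\theta(\xi)\le1/4$, with equality if and only if $\xi\equiv1$. For exponential $\xi$, $\theta(\xi)=3/16$.*

Taking $\gamma=1$ in Theorems 1, 3 and 4 gives (2).

REMARK 1. For $d=1$, the best SB risk comes from the event that no block length gives the correct variance. Without a cap on $\ell$, this event has probability $n^{-1/8+o(1)}$. Off this event, (4) shows that the SB attains the rate of the pilot. For $d\ge2$, the separation in Theorem 2 holds with probability tending to one.

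REMARK 2. In Theorem 1, $\gamma$ may be arbitrarily close to $1/3$, so the NBB needs only blocks of about the usual size. By Theorem 3, the SB exponent returns to $2/3$ as $\gamma\downarrow1/3$.

REMARK 3. These results describe the limits of block selection for unmodified resampling schemes. We do not claim that $\hat\Sigma_{\hat\ell}$ improves on $\tilde\Sigma$ as a point estimator, and we make no finite-sample claims.

**3. General results on quadratic forms.** From now on A.1 holds. After an affine transformation, we may take $\mathrm EX_0=0$ and $\Sigma=I$. Then $\Sigma_n=I+O(1/n)$. We identify symmetric $d\times d$ matrices with $\mathbb R^\kappa$, $\kappa=d(d+1)/2$, through the Frobenius inner product. Constants $c,C>0$ do not depend on $n$ or $\ell$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $U\prec b$, or $U=O_\prec(b)$, if for every $\varepsilon>0$ we have $|U|\le n^\varepsilon b$ w.o.p., simultaneously for all indices under consideration. Bounds $\|U\|_p\le C_pb$ for all $p$ imply this for polynomially many indices. They extend to real $\ell\le n$ by a polynomially fine grid, since $w(k/\ell)$ is Lipschitz in $\ell$ with constant $\mathrm E\xi^2$.

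We repeatedly use Berbee's coupling lemma [2]. It replaces $N$ stretches of the series, separated by gaps of length $g$, by independent copies, outside an event of probability at most $N\beta(g)$. For $N\le n$ this probability is negligible, and so is the effect on the moments that we consider.

For an $n\times n$ array $a$, extended by zero to $\mathbb Z^2$, put $Q(a)=\sum a(s,t)X_sX_t'$. Write $\langle a,b\rangle$ and $\|a\|$ for the Frobenius inner product and norm of arrays.

LEMMA 1. (i) *For every $p$, $\|Q(a)-\mathrm EQ(a)\|_p\le C_p\|a\|$ and $\|\sum c_tX_t\|_p\le C_p(\sum c_t^2)^{1/2}$. The constants depend only on the dimension and the moment and mixing bounds.*

(ii) *If $a,b$ are symmetric, with entries in $[0,1]$ and unimodal columns, then*
$$\operatorname{Cov}\{Q(a),Q(b)\}=2\langle a,b\rangle I_\kappa+O(\sqrt n\|b\|+n).$$

PROOF. Under A.1, $R(k)$ decays geometrically and the joint cumulants of each order are absolutely summable [7].

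(i) For even $p$, expand the $p$th central moment of an entry of $Q(a)$ in cumulants. Only partitions of the $2p$ time indices in which every class meets at least two of the $p$ pairs contribute. In each class, write the times as a base point plus offsets. For fixed offsets, every base point occurs in at least two of the $p$ factors $a(\cdot,\cdot)$. Applying the Cauchy–Schwarz inequality to one base point at a time bounds the sum over base points by $\|a\|^p$. The cumulants are summable over the offsets, which gives the first bound. The second follows by taking $a(s,t)=c_sc_t$.

(ii) Fourth cumulants contribute $O(n)$. Each of the two remaining pairings has the form
$$\sum_{x,y}R_{ik}(x)R_{jl}(y)\langle a(\cdot-x,\cdot-y),b\rangle .$$
Columns and rows of $a$ have variation at most 2, so $\|a(\cdot-x,\cdot-y)-a\|\le\sqrt{2n}(|x|+|y|)$. Now remove the shifts and use $\sum R(x)=I$. □

Part (i) and the decay of $R$ give

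$$\|\tilde\Sigma-\Sigma_n\|_p=O(n^{-1/2}\log n). \tag{5}$$

Define the arrays
$$e_\ell(s,t)=1\{\lceil s/\ell\rceil=\lceil t/\ell\rceil\},\qquad w_\ell(s,t)=w\{(s-t)/\ell\}.$$
Let $a_\ell=e_\ell$ for the NBB and $a_\ell=w_\ell$ otherwise. For the NBB, MBB and CBB we take $\xi\equiv1$, so that $w$ is triangular. In all cases $a_\ell(s,t)\le Ce^{-c|s-t|/\ell}$. Hence $\|a_\ell\|^2\le Cn\bar\ell$, where $\bar\ell=\max(\ell,1)$.

LEMMA 2. *For each method and $\ell\le n/2$,*
$$\hat\Sigma_\ell=n^{-1}Q(a_\ell)+O_\prec(\bar\ell/n),\qquad n^{-1}\mathrm EQ(a_\ell)=I-B_\ell+O(1/n),$$
*where $|B_\ell|\le C/\bar\ell$. Under* A.2, *also $u'B_\ell u\ge c/\bar\ell$.*

PROOF. Each estimator equals $n^{-1}Q(\tilde a)-\lambda\tilde X\tilde X'$, where $0\le\lambda\le C\bar\ell$ and $\tilde X$ is an average with weights $O(1/n)$. The last term is $O_\prec(\bar\ell/n)$.

For the NBB, MBB and CBB, $\tilde a$ differs from $a_\ell$ only by a factor $1+O(\ell/n)$, apart from bounded changes in at most two corners of side $\ell$. For RBB($\xi$), (3) bounds the difference at lag $k$ by $(k/n)w(k/\ell)+w\{(n-k)/\ell\}$. In each case $\|\tilde a-a_\ell\|\le C\bar\ell$, and every diagonal of $\tilde a-a_\ell$ has absolute sum at most $C\bar\ell$. Lemma 1(i) gives the first claim.

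Direct calculation gives the second with $B_\ell=\ell^{-1}\mathrm EG(\ell\xi)$, where $G(x)=\sum_k\min(x,|k|)R(k)$. The function $G$ is bounded and linear between integers, and $G(k)=k(\Sigma-\Sigma_k)$. Under A.2, $u'G(x)u\ge\min(x,1)$. □

Two consequences are that $\mathcal E_n\prec n^{-1/3}$ for each method, and that, under A.2 and for any small $\varepsilon>0$,

$$u'(\hat\Sigma_\ell-\Sigma_n)u\le-n^{-1/3}\quad\text{for all }\ell\le n^{1/3-\varepsilon},\quad\text{w.o.p.} \tag{6}$$

We next give an Edgeworth expansion in a form that keeps track of the order of each coefficient.

LEMMA 3. *Let $V=\mathrm EV+N^{-1/2}\sum_{i\le N}W_i$ have fixed dimension, where the $W_i$ are independent and centered, with uniformly bounded moments of each order. Let $V^0\sim N(0,\Gamma)$ for a fixed positive diagonal matrix $\Gamma$. Suppose that, with $\rho=n^{-\delta}$ for some $\delta>0$,*
$$|\mathrm EV|\le C\rho,\qquad|\operatorname{Var}V-\Gamma|\le C\rho^2,\qquad N^{-1/6}\le C\rho .$$
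*Let $F(x)=\int e^{it'x}\mu(dt)$, where $|\mu|$ has total mass at most $n^C$ and negligible mass on $|t|>\sqrt N/\log n$. Then for every $A$ there is an $s$ such that*
$$\mathrm EF(V)=\sum_{|\alpha|\le s}c_\alpha\mathrm E\{F(V^0)H_\alpha(V^0)\}+O(n^{-A}),\qquad|c_\alpha|\le C\rho^{|\alpha|}.$$
*Here the $H_\alpha$ are the product Hermite polynomials of $N(0,\Gamma)$.*

PROOF. Let $|t|\le\sqrt N/\log n$. Since $N^{1-j/2}\le C\rho^j$ for $j\ge3$, Taylor's formula gives
$$\log\mathrm Ee^{it'V}=-t'\Gamma t/2+\sum_{1\le|\alpha|\le s}b_\alpha(it)^\alpha+O\{(\rho|t|)^{s+1}\},\qquad|b_\alpha|\le C\rho^{|\alpha|}.$$
The second-order expansion has remainder $O(|t|^3/\sqrt N)$, so also $|\mathrm Ee^{it'V}|\le e^{-c|t|^2}$. For $|t|\le\log n$, exponentiating gives
$$\mathrm Ee^{it'V}=e^{-t'\Gamma t/2}\sum_{|\alpha|\le s}c_\alpha(it)^\alpha+O\{(\rho\log n)^{s+1}\}.$$
For larger $|t|$, the characteristic function and the main term are both negligible. Integrate against $\mu$ and take $s$ large. □

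To apply Lemma 3, we turn quadratic forms into independent sums. Let $L\ge n^{1/4}$ and $\max(L,n^{2/3})\le M\le n$. For $a=e_\ell$ or $w_\ell$ with $L\le\ell\le2L$, put
$$V(a)=(nL)^{-1/2}\{Q(a)-nI\}.$$
Divide $\{1,\dots,n\}$ into $N=\lceil n/M\rceil$ intervals of length $M$, the last possibly shorter, and trim the last $g$ points from each. Let $a^\circ$ keep only those entries whose two indices lie in the same trimmed interval. At most $CN(g+k)$ entries are lost at lag $k$. Therefore $\|a-a^\circ\|^2\le CNL^2$ and $|\mathrm EQ(a-a^\circ)|\le CNg$.

Let $V^\circ(a)$ be $V(a^\circ)$ computed from Berbee's independent copies. By Lemma 1(i), it is a sum of the kind in Lemma 3, and

$$\|V(a)-V^\circ(a)\|_p\le C_p\tau,\qquad\tau=\sqrt{L/M}. \tag{7}$$

For a single array $e_\ell$, with $L=\ell$, we may instead take $M=\ell$. Then only the trimming removes entries, so $\|e_\ell-e_\ell^\circ\|^2\le4ng$. After centering, (7) holds with $\tau=\sqrt{g/\ell}$.

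Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $|x|\le1/2$ and to 0 on $|x|\ge1$. Take $L=\ell$, and suppose that $\tau$ and $1/N$ are at most $n^{-c}$. By Lemma 1(ii), $\operatorname{Var}V(a_\ell)$ converges at a polynomial rate to a positive multiple of $I_\kappa$. Apply Lemma 3 to the centered $V^\circ(a_\ell)$, with $F(x)=\chi\{(x+\mathrm EV(a_\ell))/(4h)\}$. For either choice of $M$, we obtain

$$P\{|V(a_\ell)|\le h\}\le Ch^\kappa\qquad\text{whenever }h\ge n^\varepsilon(\tau+N^{-1/2}). \tag{8}$$

## 4. Proofs of Theorems 1 and 2.

4.1. *Proof of Theorem 1(i).* Fix a small $\varepsilon>0$ with $1/3+3\varepsilon<\gamma$, and set
$$M=\lceil n^{2/3}\rceil,\qquad D=\lceil n^{1/3-2\varepsilon}\rceil,\qquad h=n^{1/3-\nu_d+4\varepsilon}.$$
Since $\nu_d-1/3=\min\{1/6,1/(3\kappa)\}$, we have

$$h\ge n^{-1/6+4\varepsilon},\qquad Dh^\kappa\ge n^{2\varepsilon}. \tag{9}$$

Call $L\in[n^{1/3+\varepsilon},2n^{1/3+2\varepsilon}]$ *rich* if $[L,L(1+n^{-2\varepsilon})]$ contains at least $D$ primes. By Chebyshev's bound, $[x,2x]$ contains at least $cx/\log x$ primes. By the pigeonhole principle, it therefore contains a rich point whenever $n^{1/3+\varepsilon}\le x\le n^{1/3+2\varepsilon}$ and $n$ is large.

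*Step 1: decorrelation at primes.* Fix a rich $L$ and a set $\mathcal P$ of $D$ such primes. For a fixed lag $k$, and away from the boundary, $e_\ell(s,s+k)$ is periodic in $s$ with period $\ell$ and mean $(1-|k|/\ell)_+$. For distinct $\ell,\ell'\in\mathcal P$, the Chinese remainder theorem shows that the mean of the product over $\ell\ell'$ consecutive values of $s$ is the product of the means. Hence
$$\langle e_\ell,e_{\ell'}\rangle=n\sum_k\Big(1-\frac{|k|}{\ell}\Big)_+\Big(1-\frac{|k|}{\ell'}\Big)_++O(L^3)=nL\{2/3+O(n^{-2\varepsilon})\}.$$
The last expression also gives $\langle e_\ell,w_L\rangle$ and $\|w_L\|^2$. In contrast, $\|e_\ell\|^2=nL\{1+O(n^{-2\varepsilon})\}$.

Put $U=V^\circ(w_L)$ and $\eta_\ell=V^\circ(e_\ell)-U$. By Lemmas 1 and 2 and (7), their means are $O(n^{-\varepsilon})$. Up to errors $O(n^{-2\varepsilon})$, they are mutually uncorrelated, with
$$\operatorname{Var}U=\tfrac43I_\kappa,\qquad\operatorname{Var}\eta_\ell=\tfrac23I_\kappa .$$
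Thus Lemma 3 applies, with $\rho=n^{-\varepsilon}$, to $U$ together with any fixed number of the $\eta_\ell$, uniformly in the choice of primes.

*Step 2: counting accurate primes.* Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_h(x)=h^{-\kappa}\psi(x/h)$. Put $\bar\psi(x)=\mathrm E\psi_h(x+\eta^0)$, where $\eta^0\sim N(0,\frac23I_\kappa)$. Then $ce^{-|x|^2}\le\bar\psi(x)\le C$. Define
$$\Delta=\frac1D\sum_{\ell\in\mathcal P}\{\psi_h(U+\eta_\ell)-\bar\psi(U)\}.$$

For even $p$, expand $\mathrm E\Delta^p$ over $p$-tuples of primes. Consider a tuple with $k$ distinct primes, of which $j$ occur exactly once, and let $F$ be the corresponding product. Since $N\asymp n^{1/3}$, (9) shows that $F$ satisfies the Fourier condition of Lemma 3.

Under the Gaussian law, factors with distinct primes are conditionally independent given $U^0$, and each factor has conditional mean zero. So $\mathrm E(FH_\alpha)=0$ unless $\alpha$ involves each of the $j$ single primes, which forces $|\alpha|\ge j$. Also $|\mathrm E(FH_\alpha)|\le Ch^{-\kappa(p-k)}$, because $\int\psi_h^m\le Ch^{-\kappa(m-1)}$.

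There are at most $CD^k$ tuples of this type, and $2(p-k)+j\ge p$. By (9),
$$\mathrm E\Delta^p\le C\max_{j,k}(Dh^\kappa)^{-(p-k)}n^{-\varepsilon j}+O(n^{-A})\le Cn^{-\varepsilon p}.$$
Hence $|\Delta|\le n^{-\varepsilon/2}$ w.o.p.

Put $r^2=(\varepsilon/4)\log n$. If $|U|\le r$, then $\bar\psi(U)\ge cn^{-\varepsilon/4}$, so some $\psi_h(U+\eta_\ell)$ must be positive. Therefore, w.o.p.,

$$|U|\le r\quad\Longrightarrow\quad\min_{\ell\in\mathcal P}|V^\circ(e_\ell)|\le h. \tag{10}$$

*Step 3: finding a scale with $|U|\le r$.* Fix $J$ and choose rich points $L_j\in[x_j,2x_j]$, where $x_j=n^{1/3+\varepsilon+j\varepsilon/J}$ for $1\le j\le J$. Let $U_j$ be the corresponding vectors $U$. For $i<j$ we have $\langle w_{L_i},w_{L_j}\rangle\le CnL_i$, so $\operatorname{Cov}(U_i,U_j)=O(n^{-\varepsilon/(2J)})$.

Apply Lemma 3 with $F=\prod_j\{1-\chi(U_j/r)\}$, and then the Cauchy–Schwarz inequality. This gives
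$$P\Big(\min_j|U_j|>r\Big)\le CP(|U^0|>r/2)^{J/2}+O(n^{-A})\le C_Jn^{-c\varepsilon J},$$
where $c$ does not depend on $J$.

Outside this event and a negligible one, (10), (7) and Lemma 2 give
$$\mathcal E_n\le Ch\sqrt{L_J/n}\le Cn^{-\nu_d+5\varepsilon}.$$
As $J$ and $\varepsilon$ are arbitrary, $\mathcal E_n\prec n^{-\nu_d}$. Moreover $\mathcal E_n\le|\hat\Sigma_1-\Sigma_n|$, which has bounded moments. The claim follows from (4) and (5). □

4.2. *Proof of Theorem 1(ii).* Let $F_\ell$ be the distribution function of $\ell^{-1/2}(X_1+\dots+X_\ell)$. Under geometric mixing with a third moment, Tikhomirov [26] gives $\sup|F_\ell-\Phi|\le C\ell^{-1/2}\log^2(2\ell)$. Together with the moment bounds, this yields $\int|F_\ell-\Phi|\le C\ell^{-1/2}n^{\varepsilon/2}$. So the characteristic function of $F_\ell$ is $e^{-s^2/2}+o(1)$, uniformly for $|s|\le\sqrt\ell\,n^{-\varepsilon}$.

For $\ell\le\sqrt n$ there are $b=\lfloor n/\ell\rfloor\ge\ell$ normalized block sums. They form a sequence with uniform moment and mixing bounds. Apply Lemma 1(i) to their powers and complex exponentials. Simultaneously in $\ell$, their centered empirical distribution has a bounded fourth moment w.o.p., and its third moment satisfies $\hat\mu_3\prec\ell^{-1/2}$. For any fixed $s_0>0$, its characteristic function satisfies $|\hat\phi(s)|\le1-c$ on $s_0\le|s|\le\sqrt\ell\,n^{-\varepsilon}$ w.o.p.

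Take $\ell=\hat\ell$, so that $\hat\sigma_\ell^2-1\prec n^{-1/2}$ by part (i). For small $s_0$ and $|t|\le s_0\sqrt b$, Taylor's formula gives
$$|\hat\phi(t/\sqrt b)^b-e^{-\hat\sigma_\ell^2t^2/2}|\le C\{|\hat\mu_3||t|^3b^{-1/2}+t^4/b\}e^{-ct^2}.$$
Apply Esseen's smoothing inequality with cutoff $\sqrt{b\ell}\,n^{-\varepsilon}$. It shows that the bootstrap distribution function is within $Cn^{-1/2+\varepsilon}$ of $\Phi$ w.o.p. The same bound holds for $F_n$. □

4.3. *Proof of Theorem 2.* The upper bounds on $\mathcal E_n$ are already proved. For the lower bounds, (6) lets us restrict to $\ell\ge n^{1/3-\varepsilon}$. Note that $\kappa\ge3$. We take $L=\ell$ throughout.

(i) Let $r_n=n^{-\nu_d-\varepsilon}$. For small $\varepsilon$ we have $r_n\sqrt n\ge n^{2\varepsilon}$. By Lemma 2, w.o.p., $|\hat\Sigma_\ell-\Sigma_n|\le r_n$ implies $|V(e_\ell)|\le2r_n\sqrt{n/\ell}$. Since $\ell\le\sqrt n$, (8) applies with $M=\ell$. Summing over $\ell$,
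$$P(\mathcal E_n\le r_n)\le o(1)+C(r_n\sqrt n)^\kappa\sum_{\ell\ge n^{1/3-\varepsilon}}\ell^{-\kappa/2}\le o(1)+Cn^{-\varepsilon(1+\kappa/2)}.$$

(ii) Write $V_\ell=V(w_\ell)$. If $|\log(\ell/\ell')|\le\zeta\le1$, then
$$|w(k/\ell)-w(k/\ell')|\le C\zeta(|k|/\ell)e^{-c|k|/\ell}.$$
Lemmas 1 and 2 then give $V_\ell-V_{\ell'}\prec\zeta(1+\sqrt n\,\ell^{-3/2})\le2\zeta n^{3\varepsilon/2}$.

Take a grid of mesh $\zeta=n^{-7\varepsilon}$ in $\log\ell$, with $\varepsilon$ small relative to $1-\gamma$. If $\mathcal E_n<n^{-1/3-6\varepsilon}$, then, outside a negligible event, $|V_{\ell'}|\le n^{-5\varepsilon}$ at some grid point. By (8) with $M=\lceil n^{(1+\gamma)/2}\rceil$, this has probability at most $Cn^{7\varepsilon-5\kappa\varepsilon}\log n$, which tends to zero. □

## 5. Proofs of Theorems 3 and 4.

5.1. *Gaussian approximation.* Here $d=1$, and $\hat\sigma^2_\ell(x)$ is the RBB($\xi$) estimator computed from $x\in\mathbb R^n$. Put $\|x\|_S=\max_k|x_1+\dots+x_k|$ and $\delta=1/20$.

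LEMMA 4. *The data can be coupled with i.i.d. standard normals $Z_1,\dots,Z_n$ and a copy of $Y$ so that $\|X-Z\|_S\prec n^{1/2-\delta}$ and, for $n^{1/4}\le\ell\le n/2$, both*
$$\hat\sigma_\ell^2(X)-\hat\sigma^2_\ell(Z)+B_\ell\qquad\text{and}\qquad\hat\sigma^2_\ell(Z)-1-\sqrt{\ell/n}\,Y(\log\ell)$$
*are $O_\prec(n^{-\delta}\sqrt{\ell/n}+\ell/n)$.*

PROOF. Let $m=\lceil n^{1/10}\rceil$. Take intervals of length $m$ separated by gaps of length $g$, and make them independent by Berbee's lemma. Collect them into groups $G_j$ of $m$ consecutive intervals. This leaves $O(ng/m)$ indices unused.

The variable $U_j=m^{-1}\sum_{t\in G_j}X_t$ is a normalized sum of $m$ i.i.d. terms with bounded moments and variance $1+O(1/m)$. By Bobkov [3], its Wasserstein distance of any order $p$ from $N(0,1)$ is $O(m^{-1/2})$. Monotone coupling is optimal for all $p$. It gives i.i.d. pairs $(U_j,\zeta_j)$ with $\zeta_j$ standard normal and $\|U_j-\zeta_j\|_p\le C_pm^{-1/2}$. Choose $Z$ so that $m^{-1}\sum_{t\in G_j}Z_t=\zeta_j$. The bound on $\|X-Z\|_S$ follows by applying Lemma 1(i) separately to the complete groups, the incomplete group and the unused indices.

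Let $a'$ equal $A_{ij}=w_\ell(\min G_i,\min G_j)$ on $G_i\times G_j$, and zero elsewhere. Then
$$\|w_\ell-a'\|\le C\sqrt{n\ell}\,(m^2/\ell+\sqrt{g/m}),$$
$$Q_X(a')-Q_Z(a')=m^2\sum_{i,j}A_{ij}(U_i-\zeta_i)(U_j+\zeta_j).$$
Apply Lemma 1(i) to $w_\ell-a'$, and to the i.i.d. vectors $(\sqrt m(U_j-\zeta_j),U_j+\zeta_j)$, noting that $m^2\|A\|=\|a'\|$. After centering, $Q_X(w_\ell)-Q_Z(w_\ell)\prec n^{-\delta}\sqrt{n\ell}$. Lemma 2 gives the first approximation.

For the second we pass to the frequency domain, as in [15]. Replacing $w_\ell$ by the circulant $\sum_{j\in\mathbb Z}w\{(s-t+jn)/\ell\}$ changes $Q_Z$ by $O_\prec(\ell)$. The Fourier transform
$$\hat w(v)=4v^{-2}\,\mathrm E\sin^2(\xi v/2)$$
is bounded, has bounded variation, and is at most $4/v^2$. By Poisson summation, the eigenvalue of the circulant at $\omega_j=2\pi j/n\in[0,\pi]$ is $\ell\hat w(\ell\omega_j)+O(1/\ell)$. Hence
$$Q_Z(w_\ell)-n=2\sum_{1\le j<n/2}\ell\hat w(\ell\omega_j)(I_j-1)+O_\prec(\ell+\sqrt n/\ell).$$
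Here the ordinates $I_j=n^{-1}|\sum_tZ_te^{-it\omega_j}|^2$ are i.i.d. standard exponentials.

The Komlós–Major–Tusnády theorem [11] couples the partial sums of $I_j-1$ to a Brownian motion $W'$, with uniform error $O_\prec(1)$. After integration by parts, the last display becomes
$$2\ell\int_0^\infty\hat w(2\pi\ell x/n)\,dW'(x)+O_\prec(\ell+\sqrt n/\ell).$$
By Plancherel's identity, the main term has, as a process in $\ell$, the law of $\sqrt{n\ell}\,Y(\log\ell)$. Uniformity between grid points follows from $\mathrm E\{Y(t)-Y(s)\}^2\le C(t-s)^2$. □

The next lemma uses standard persistence arguments; compare [1, 6].

LEMMA 5. *The limit $\theta(\xi)$ exists in $(0,\infty)$. It is unchanged if the level $0$ is replaced by any $\eta_T\to0$.*

PROOF. The covariance of $Y$ is
$$c_\xi(t)=4e^{-|t|/2}\int_0^\infty w(x)w(xe^{-|t|})\,dx,$$
which is positive and $O(e^{-|t|/2})$. For $T\ge1$, a fixed multiple of $\int_{-1}^{T+1}c_\xi(\cdot-s)\,ds$ is at least 1 on $[0,T]$ and has squared Cameron–Martin norm at most $CT$. The Cameron–Martin formula and Hölder's inequality give, for $\eta>0$ and $p>1$,
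$$P\Big(\max_{[0,T]}Y\le\eta\Big)\le P\Big(\max_{[0,T]}Y\le-\eta\Big)^{1/p}e^{C\eta^2T/(p-1)}.$$
In particular, $P(\max_{[0,T]}Y\le0)$ is positive. It is supermultiplicative in $T$ by Slepian's inequality, so the limit exists and is finite. Letting $p\downarrow1$ in the display proves the assertion about levels.

On a sufficiently coarse grid of $N\asymp T$ points, the correlation matrix has eigenvalues in $[2/3,4/3]$. Comparing densities bounds the probability of the negative orthant by $2^{N/2}2^{-N}$. Thus $\theta>0$. □

5.2. *Proof of Theorem 3.* By Lemma 4, w.o.p.,
$$\big|\sqrt{n/\ell}\,(\hat\sigma^2_\ell-\sigma_n^2)-Y(\log\ell)\big|\le1/\log n,\qquad n^{1/3+\varepsilon}\le\ell\le n^{\gamma-\varepsilon}.$$
If $\mathcal E_n>0$, the continuous function $\hat\sigma_\ell^2-\sigma_n^2$ has constant sign. Lemma 5 and symmetry give
$$P(\mathcal E_n>0)\le n^{-\theta(\gamma-1/3-2\varepsilon)+o(1)}.$$
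Since $\mathcal E_n\prec n^{-1/3}$, both upper bounds follow.

For the lower bounds, it suffices to show for small $\varepsilon$ and large $n$ that

$$P(\mathcal E_n\ge n^{-1/3-\varepsilon})\ge n^{-\theta(\gamma-1/3)-C\varepsilon}, \tag{11}$$

with $C$ independent of $\varepsilon$. Let $\gamma'=\min(\gamma,1-\varepsilon)$ and
$$\mathcal C_1=\big\{z:\hat\sigma_\ell^2(z)\le1-\sqrt{\ell/n}/\log n\ \text{ for }n^{1/3-\varepsilon}\le\ell\le n^{\gamma'}\big\}.$$
Lemmas 4 and 5 give $P(Z\in\mathcal C_1)\ge n^{-\theta(\gamma'-1/3+\varepsilon)+o(1)}$. Recall that $B_\ell\ge0$ under A.2. By Lemma 4 and (6), w.o.p., $Z\in\mathcal C_1$ implies
$$\hat\sigma^2_\ell(X)\le\sigma_n^2-n^{-1/3-\varepsilon}\qquad\text{for all }\ell\le n^{\gamma'}.$$
This proves (11) when $\gamma<1$.

Now let $\gamma=1$. We must also control the longest blocks, where the approximation by $Y$ fails. We use Royen's Gaussian correlation inequality [23]: a centered Gaussian measure satisfies $P(A\cap B)\ge P(A)P(B)$ for closed, symmetric, convex sets $A,B$. Our estimators are nonnegative quadratic forms, so upper bounds on them define such sets. We claim that

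$$P(Z\in\mathcal C_2)\ge n^{-C\varepsilon},\qquad\mathcal C_2=\{z:\hat\sigma^2_\ell(z)\le1-n^{-2\varepsilon}\text{ for all }\ell\ge n^{1-\varepsilon}\}. \tag{12}$$

Let $v_k=\hat\sigma^2_{k,CBB}(Z)$. This is a weighted sum of independent $\chi_1^2$ variables with weights at most $k/n$. It has mean $1-k/n$ and, for $k\le n/4$, variance of exact order $k/n$. By the Berry–Esseen theorem, there are constants $K,c>0$ such that
$$P(v_k\le1-3\sqrt{k/n})\ge c\qquad\text{for }k\le n/K.$$
Lemma 1(i) gives $\mathrm E|v_{k+1}-v_k|\le C/\sqrt{kn}$. By Markov's inequality, for a small fixed $\eta>0$,
$$P\{v_j\le1-\sqrt{j/n}\ \text{ for }k\le j\le(1+\eta)k\}\ge c/2.$$
At most $C\varepsilon\log n$ such ranges cover the integers in $[n^{1-3\varepsilon},n/K]$.

Every circular block sum of $Z$ has absolute value at most $3\|Z\|_S$. So, with probability bounded away from zero, $v_k\le9\|Z\|_S^2/k\le1/2$ for all $k\ge n/K$. The correlation inequality now shows that, with probability at least $n^{-C\varepsilon}$,
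$$v_k\le1-n^{-3\varepsilon/2}\qquad\text{for all }k\ge n^{1-3\varepsilon}.$$
For smaller $k$ we have $v_k\le2$ w.o.p. The expected number of blocks is at most $1+n/\ell$. Hence, when $\ell\ge n^{1-\varepsilon}$, these smaller $k$ have total weight at most $2n^{-2\varepsilon}$ in the mixture (3). This proves (12).

By the same count of blocks, $\hat\sigma_\ell^2(x)\le9\|x\|_S^2(n^{-1}+\ell^{-1})$. Since $\hat\sigma_\ell$ is a seminorm,
$$\sup_{\ell\ge n^{1-\varepsilon}}|\hat\sigma_\ell(X)-\hat\sigma_\ell(Z)|\prec n^{\varepsilon/2-\delta}.$$
For $\varepsilon<\delta/3$, this is of smaller order than the margin $n^{-2\varepsilon}$ in $\mathcal C_2$. Applying the correlation inequality to $\mathcal C_1\cap\mathcal C_2$ proves (11).

Finally, Theorem 4, proved independently below, gives $\|\mathcal E_n\|_2\ge n^{-5/12+o(1)}$. Thus (4) and (5) yield $MSE(\hat\sigma_{\hat\ell}^2)\sim\mathrm E\,\mathcal E_n^2$. □

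5.3. *Proof of Theorem 4.* For exponential $\xi$, $w(x)=e^{-|x|}$ and $c_\xi(t)=2\operatorname{sech}(t/2)$. A power series $\sum_{k\ge0}Z_kx^k$ with i.i.d. standard normal coefficients has the same correlation function under the substitution $x=\tanh(t/2)$. By [8], the probability that it has no zero in $[-1+2\varepsilon,1-2\varepsilon]$ is asymptotic to a constant times $\varepsilon^{3/8}$. In the variable $t$, this interval has length $2\log(1/\varepsilon)+o(1)$. Hence $\theta=3/16$.

For $\xi\equiv1$ we have $Y_1(t)=2e^{-3t/2}A(e^t)$, where $A(x)=\int_0^xW$. By Goldman [9] and Sinai [25],
$$P(A\le1\text{ on }[0,e^T])=e^{-T/4+o(T)}.$$
By Slepian's inequality, this probability is at least $cP(\max_{[0,T]}Y_1\le0)$. Conversely, the event implies $Y_1\le o(1)$ on $[\sqrt T,T]$. Lemma 5 gives $\theta(1)=1/4$.

It remains to show that $\theta(\xi)<1/4$ for nondegenerate $\xi$. Weak monotonicity of persistence exponents under fractional integration appears in [1]. To obtain a strict inequality, we insert positive excursions into $Y_1$ that averaging cannot detect. By the definition of $w$,
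$$Y_\xi(t)=\int Y_1(t+s)\,\mu(ds),\qquad\mu(B)=\mathrm E[\xi^{3/2}1\{\log\xi\in B\}],$$
and $\int e^{|s|}\mu(ds)<\infty$.

*The excursion.* Choose $a>0$ so that two bounded intervals more than $2a$ apart both have positive $\mu$-mass. Then, for some $\eta>0$ and all $t$,
$$\int_{|t+s|>a}\operatorname{sech}\{(t+s)/2\}\,\mu(ds)\ge ce^{-|t|/2}\ge\eta\,\mu\{s:|t+s|\le a\}.$$
For $K>0$, define
$$f(t)=(2K/\eta)\{(1+\eta)\chi(t/a)-1\}\operatorname{sech}(t/2).$$
Then $f(0)=2K$, $f<0$ outside $[-a,a]$, and $\int f(t+s)\mu(ds)\le0$ for all $t$.

Choose $T_0>a$, independent of $K$, with $\sum_{j\ne0}|f(jT_0)|\le K$. Let $t_j=jT_0$ for $1\le j\le N=\lfloor T/T_0\rfloor$. For $S\subset\{1,\dots,N\}$, put $f_S=\sum_{j\in S}f(\cdot-t_j)$.

*Disjoint sets of paths.* Define
$$\mathcal C=\{y:y\le0\text{ on }[0,T],\ |y(t)|\le T+|t|\text{ for all }t\},$$
$$\mathcal C_S=\mathcal C\cap\{y:y(t_j)>-K\text{ for }j\in S\}.$$
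The growth restriction fails with probability at most $Ce^{-cT^2}$, so $P(Y_1\in\mathcal C)=e^{-T/4+o(T)}$.

A path in $\mathcal C_S+f_S$ is positive at $t_j$ exactly when $j\in S$. These sets are therefore disjoint. For each such path $y$, uniformly over $t\in[\sqrt T,T-\sqrt T]$,
$$\int y(t+s)\mu(ds)\le\int_{|s|>\sqrt T}(2T+|s|)\mu(ds)=o(1).$$
By Lemma 5,

$$e^{-\theta(\xi)T+o(T)}\ge\sum_SP(Y_1\in\mathcal C_S+f_S). \tag{13}$$

*Their total probability.* For a two-sided Brownian motion $\tilde W$,
$$Y_1(t)=2\int_{-\infty}^t\{e^{-(t-s)/2}-e^{-3(t-s)/2}\}\,d\tilde W(s).$$
Adding $f$ to $Y_1$ amounts to adding the drift $\phi=(f''+2f'+3f/4)/2$ to $d\tilde W$. Put $\zeta_j=\int\phi(s-t_j)\,d\tilde W(s)$. Since $\phi$ decays exponentially, the covariance matrix of $(\zeta_j)$ has operator norm at most some $C_K$, independent of $T$. The Cameron–Martin formula gives
$$P(Y_1\in\mathcal C_S+f_S)\ge\mathrm E\Big[1\{Y_1\in\mathcal C_S\}\prod_{j\in S}e^{-\zeta_j-C_K/2}\Big].$$
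Let $\mathcal G=\{j:Y_1(t_j)>-K,\ \zeta_j\le K'\}$. Summing over $S\subset\mathcal G$ shows that the right side of (13) is at least
$$\mathrm E\big[1\{Y_1\in\mathcal C\}(1+e^{-K'-C_K/2})^{|\mathcal G|}\big].$$

If $|\mathcal G|<N/2$, then $\sum_jY_1(t_j)^2\ge K^2N/4$ or $\sum_j\zeta_j^2\ge K'^2N/4$. A centered Gaussian vector $V\in\mathbb R^N$ whose covariance has operator norm at most $\lambda$ satisfies
$$P(|V|^2\ge x)\le2^{N/2}e^{-x/(4\lambda)}.$$
The covariance matrix of $(Y_1(t_j))$ has operator norm bounded independently of $K$ and $T$. Choosing first $K$ and then $K'$ large therefore makes $P(|\mathcal G|<N/2)\le e^{-T}$ for large $T$, which is of smaller order than $P(Y_1\in\mathcal C)$. Now (13) gives
$$\theta(\xi)\le\frac14-\frac{1}{2T_0}\log(1+e^{-K'-C_K/2})<\frac14.\qquad\square$$
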